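# Support Detection and Root Finding Takes an Iterated-Logarithmic Number of Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Support detection and root finding algorithms fit a sparse model by repeatedly choosing an active set and maximizing the likelihood on it. For $K$ nonzero coefficients of comparable size, Huang, Jiao, Kang, Liu, Liu and Lu bound the number of steps of their algorithm GSDAR by $O(\log K)$. We determine how far this bound can be improved in the linear model with Gaussian design. Every method built from restricted fits and gradient evaluations needs
$$n\gtrsim K\log(p/K)+K\log^{(k)}K$$
observations to cover the support in $k$ rounds, where $\log^{(k)}$ is the $k$-fold logarithm. GSDAR attains this sample size for every $k$, without sample splitting and at the signal level $\sqrt{\log(p)/n}$. When $n$ and $p$ are proportional to $K$ and $n/K$ is large enough, GSDAR therefore takes $\log^*K+O(1)$ rounds, and no method of this kind saves more than one round. An explicit, nearly orthonormal design shows that eigenvalue conditions alone cannot improve the order $\log K$.

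**Running title:** Iteration complexity of GSDAR

## 1 Introduction

A generalized linear model (GLM) gives the response the density $\exp[y\theta-c(\theta)+d(y)]$, with natural parameter $\theta=x^T\beta^*$. We study the member $c(\theta)=\theta^2/2$ of this family,
$$y=X\beta^*+\varepsilon,\qquad X\in\mathbb R^{n\times p},\quad \varepsilon\sim N(0,I_n).$$
If $\beta^*$ has only $K$ nonzero entries, a natural estimator solves
$$\min_{\beta\in\mathbb R^p}\ \mathcal L(\beta)=\frac1{2n}\|y-X\beta\|^2\quad\text{subject to}\quad\|\beta\|_0\le T.\tag{1}$$

Many algorithms approach (1) by solving a sequence of small unpenalized problems. Hard thresholding pursuit was introduced in [3] and extended to general losses in [5]. Bounds of order $K$ on its number of iterations appear in [4, 6], and [7] proves convergence to the oracle estimator under a restricted isometry condition. For the closely related SDAR algorithm, [2] proves a bound $O(\log(\sqrt K r))$ under sparse eigenvalue conditions. Here $r$ is the range of $\beta^*$, the ratio of its largest to its smallest nonzero magnitude. The same paper obtains $O(\log r)$ under a coherence condition, which for Gaussian designs requires $n\gtrsim K^2\log p$. Huang et al. [1] extend SDAR to GLMs under the name GSDAR. One of their main conclusions is that, for bounded $r$, it stops at the oracle estimator in $O(\log K)$ steps. Their experiments show a very slow growth in $K$.

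In this paper we find the true growth rate for Gaussian designs. We prove a lower bound for all methods that use restricted fits and gradients, whatever their step sizes, model sizes and detection rules. We then show that GSDAR matches it. To our knowledge, this is the first lower bound for this class of methods at bounded range. It is also, to our knowledge, the first sublogarithmic bound for GSDAR or hard thresholding pursuit when $n$ and $p$ are proportional to $K$.

Section 2 defines the class of methods and describes what they learn about $X$. Section 3 gives the matching bounds, and Section 4 treats deterministic designs. Section 5 concludes. The proofs are collected in the Appendix.

## 2 Derivation of the Query Model

We begin with notation. The Euclidean and operator norms are both written $\|\cdot\|$, and $[p]=\{1,\dots,p\}$. For an index set $G$, the vector $x_G$ equals $x$ on $G$ and zero elsewhere. The space of vectors supported on $G$ is $\mathbb R^G$, and $X_G$ is the submatrix with columns in $G$. The orthogonal projection onto a subspace $V$ is $P_V$, and $P_V^\perp=I-P_V$. Let $A^*=\operatorname{supp}(\beta^*)$, and let $\beta^o$ be the oracle estimator, which minimizes $\mathcal L$ on $\mathbb R^{A^*}$. Put
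$$\log^{(0)}K=K,\qquad \log^{(k)}K=\max\{1,\log(\log^{(k-1)}K)\},\qquad \log^*K=\min\{k:\log^{(k)}K=1\}.$$

The algorithm of [1], started at the origin and with step size $\tau$, is as follows.

> **Algorithm 1 (GSDAR).** Set $\beta^0=0$. For $l=0,1,\dots$:
> 1. Compute $d^l=X^T(y-X\beta^l)/n$.
> 2. Let $A^l$ index the $T$ largest entries of $|\beta^l+\tau d^l|$, with ties broken by index.
> 3. Let $\beta^{l+1}$ minimize $\mathcal L$ on $\mathbb R^{A^l}$.
>
> Stop when two consecutive active sets agree. The iterates are constant from then on.

To cover every modification of the detection step, we replace it by an arbitrary rule.

> **Algorithm 2 (a $k$-round method).** The method knows $y$. Set $u^0=0$ and $J^0=\emptyset$. For $l=0,\dots,k-1$:
> 1. *Root finding.* The method receives
> $$\beta^l=\arg\min\{\mathcal L(\beta):\beta\in u^l+\mathbb R^{J^l}\},\qquad \eta^l=y-X\beta^l,\qquad d^l=X^T\eta^l/n.$$
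> 2. *Support detection.* It chooses $u^{l+1}\in\mathbb R^p$ and $J^{l+1}\subset[p]$ with $|J^{l+1}|\le\min(n/2,p/4)$. The choice is any measurable, possibly randomized, function of everything received.
>
> Output $(u^k,J^k)$.

Computation between rounds is unrestricted. A round with $J^l=\emptyset$ evaluates the gradient at $u^l$. Subject to the size limit, the class thus contains the adaptive GSDAR of [1], hard thresholding pursuit, CoSaMP, subspace pursuit and proximal gradient methods. GSDAR is the case $u^l=0$, $J^l=A^{l-1}$.

The *transcript* $\mathcal T$ consists of $y$ and all the answers. Define
$$B=\operatorname{span}\{\beta^l\},\qquad R=\operatorname{span}\{\eta^l\},\qquad \mathcal N=\{\Delta\in\mathbb R^{n\times p}:\Delta P_B=0,\ P_R\Delta=0\}.$$
Since $\eta^0=y$, we have $y\in R$ and $XB\subset R$. The transcript determines $P_RX$ and confines $X$ to the affine space $P_RX+\mathcal N$. The conditional law of a Gaussian design on this space is in general not Gaussian, because a least squares fit is nonlinear in $X$. The next lemma gives the exact correction, and both main theorems rest on it.

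**Lemma 2.1.** *Fix a nonrandomized method with $k\le n/2$ rounds. There are a measure $\nu$ on transcripts and a set $I\subset\{1,\dots,k-1\}$, determined by $\mathcal T$, with the following property. Put*
$$D(X')=\prod_{l\in I}\det(X_{J^l}'^{\,T}X'_{J^l}).$$
*If $(X,y)$ has any Lebesgue density $g$, then $\mathcal T$ has $\nu$-density*
$$\int_{P_RX+\mathcal N}g(X',y)D(X')\,dX'.$$
*Given $\mathcal T$, the matrix $X$ has density proportional to $g(\cdot,y)D$ on $P_RX+\mathcal N$.*

*Proof.* See Appendix A.1. ∎

For matrix–vector products there is no determinant, and the lemma reduces to the conditioning technique of Bolthausen [12] and Bayati and Montanari [13]. The determinant arises as in the Kac–Rice formula.

## 3 Theoretical Properties

We use two conditions.

**(A1)** The entries of $X$ and $\varepsilon$ are independent $N(0,1)$ variables, $p\ge4K$ and $n\ge2K$.

**(A2)** The vector $\beta^*$ is nonrandom and has $K$ nonzero entries, with magnitudes in $[b,rb]$.

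**Remark 3.1.** Under (A1), GSDAR with $T=K$ is an instance of Algorithm 2. Condition (A2) with fixed $r$ is the setting in which the bound of [1] is $O(\log K)$.

### 3.1 A lower bound for all methods

**Theorem 3.1.** *There are absolute constants $c_0>0$ and $K_0$ with the following property. Assume (A1), $K\ge K_0$, $1\le k\le K^{1/4}$, $0<b\le\exp(K^{1/4})$ and*
$$n\le c_0K\big(\log(p/K)+\log^{(k)}K\big).$$
*Draw $\beta^*$, independently of $(X,\varepsilon)$, uniformly from the vectors with $K$ entries $\pm b$ and all other entries zero. Then every $k$-round method satisfies, with probability at least $1-1/K$,*
$$\|(\beta^*-u^k)_{[p]\setminus J^k}\|^2\ge b^2\sqrt K\qquad\text{and}\qquad |A^*\setminus J^k|\ge\sqrt K.$$

*Proof.* See Appendix A.2. ∎

**Remark 3.2.** By averaging, each method fails on some fixed $\beta^*$ of range $r=1$. This holds even if the method knows $K$ and $b$ and the signal is far above the noise.

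The closest lower bounds are those of Celentano, Montanari and Wu [9] and Montanari and Wu [10]. They give the exact limiting error of Lipschitz first-order methods after a fixed number of steps, when $n$ and $p$ grow proportionally. They do not cover exact least squares fits, discontinuous selection rules or a growing number of rounds. Our use of a truncated likelihood ratio of transcripts follows the query lower bounds for principal components in [14].

### 3.2 Support recovery by GSDAR

Let $m_0=K$, and let $m_l=|A^*\setminus A^{l-1}|$ be the number of variables missed after $l$ rounds.

**Theorem 3.2.** *For every $r\ge1$ there are $C_0,c_1>0$, depending only on $r$, with the following property. Assume (A1), (A2),*
$$b\ge C_0\sqrt{\log(p)/n}\qquad\text{and}\qquad n\ge C_0K\log(p/K).$$
*Run Algorithm 1 with $T=K$ and $\tau=1$. With probability at least $1-1/p$, both statements below hold.*

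*(i) Whenever $m_l\ge1$, we have $m_{l+1}\le K\exp(-c_1n/m_l)$.*

*(ii) For every $k\ge1$ with $n\ge C_0K\log^{(k)}K$, we have $A^{k-1}=A^k=A^*$ and $\beta^k=\beta^o$.*

*Proof.* See Appendix A.3. ∎

**Remark 3.3.** The recursion in (i) is easy to guess. With $m$ variables missing, the dual vector carries noise of size $b\sqrt{m/n}$, so a fraction $\exp(-cn/m)$ of the variables should be misranked. The difficulty is to prove this down to a single coordinate when every round reuses the same data. State evolution for iterations with inner optimization steps is developed in [11], under smoothness and Lipschitz assumptions that exclude hard thresholding.

Tower-type decay also occurs in [15], where fresh measurements are chosen adaptively. A trade-off of the form $K\log^{(k)}K$ is known for the communication complexity of sparse set disjointness [16].

**Corollary 3.1.** *For every $r$ there is a constant $C_0'$ with the following property. Assume (A1), $K\ge K_0$, $n\ge C_0'K\log(p/K)$ and $C_0\sqrt{\log(p)/n}\le b\le\exp(K^{1/4})$. Put*
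$$k_*=\min\{k\ge1:n\ge C_0K\log^{(k)}K\}.$$
*For every $\beta^*$ satisfying (A2), GSDAR finds $A^*$ within $k_*$ rounds with probability at least $1-1/p$. Every method with $1\le k\le k_*-2$ rounds fails to cover $A^*$, for some such $\beta^*$, with probability at least $1-1/K$. If $n/K$ is bounded, then $k_*=\log^*K+O(1)$.*

*Proof.* Take $C_0'\ge2C_0$. The first claim is Theorem 3.2, and the last follows from the definition of $k_*$. Suppose $k_*\ge3$ and put $t=\log^{(k_*-1)}K$. Then $t>n/(C_0K)\ge C_0'/C_0$. For large $C_0'$,
$$n<C_0Kt\le c_0Ke^t=c_0K\log^{(k_*-2)}K.$$
Also $k_*\le\log^*K\le K^{1/4}$ for large $K_0$. Hence Theorem 3.1 applies. ∎

**Remark 3.4.** The same count governs the $\ell_\infty$ error studied in [1]. The error of GSDAR is at least $b$ while a variable is missing. It is $O(\sqrt{\log(p)/n})$ once $\beta^k=\beta^o$.

## 4 GSDAR with Deterministic Designs

The iteration bound in [1] is derived from upper and lower bounds on the Hessian along sparse directions, and it uses a small step size. No analysis of this type can improve the order $\log K$.

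**Theorem 4.1.** *Let $q\ge16$ and $H\ge1$ be integers, $K=1+q+\dots+q^H$, and $n\ge p\ge2K$. There are a design $X$ and a set $A^*$ of size $K$ with the following properties.*

*(i) All singular values of $X/\sqrt n$ lie in $[1-2/\sqrt q,\,1+2/\sqrt q]$.*

*(ii) Let $\beta^*$ equal $b$ on $A^*$ and zero elsewhere, and fix $\tau\in(0,1]$. With probability tending to one as $b\to\infty$, Algorithm 1 with $T=K$ first reaches $A^l=A^*$ at $l=H$.*

*Proof.* See Appendix A.4. ∎

Since $H\ge\log_q(K/2)$, arbitrarily well conditioned designs can force order $\log K$ steps, even with range $r=1$.

## 5 Conclusion

For Gaussian designs and coefficients of bounded range, support detection and root finding succeeds in $k$ rounds at a sample size of exact order $K\log(p/K)+K\log^{(k)}K$. GSDAR attains this order and is optimal to within one round. Its $O(\log K)$ bound improves to $\log^*K$ on these designs, and it cannot be improved under eigenvalue conditions alone.

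The lower bounds limit any guarantee that covers all GLMs. The matching upper bound is proved only for the linear model with known $K$, and the constants are not optimized. Other exponential families and correlated designs remain open.

## A Appendix

Besides Bernstein's inequality, we use the following standard facts [8].

- For $t>0$, the nonzero singular values of an $i\times j$ standard Gaussian matrix with $i\ge j$ lie in $\sqrt i\pm(\sqrt j+t)$, except with probability $2e^{-t^2/2}$.
- A $\lambda$-Lipschitz function $\varphi$ of a standard Gaussian vector satisfies $Ee^{t(\varphi-E\varphi)}\le e^{t^2\lambda^2/2}$.
- The unit sphere of a $j$-dimensional space has a $1/2$-net of size at most $5^j$. The maximum of a seminorm on the sphere is at most twice its maximum on the net.

### A.1 Proof of Lemma 2.1

Fix $y$. We show by induction on the rounds that Lebesgue measure on matrices is a mixture of the measures $D(X')\,dX'$ on the spaces $P_RX+\mathcal N$. Multiplying by $g$ and integrating over $y$ then proves the lemma. We discard the null set on which some $X_J$ with $|J|\le n/2$ is rank deficient.

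Round $0$ reveals a linear function of $X$, so the claim follows from Fubini's theorem. Now let $\mathcal X=P_RX+\mathcal N$ be the current affine space. Let $(u,J)$ be the next query, with fit $\beta$ and residual $\eta$.

Suppose $\beta\in B$ for some $X\in\mathcal X$. Then $\eta\in R$, so $X\beta$ and $X^T\eta$ are constant on $\mathcal X$. The answer is therefore the same throughout $\mathcal X$, and we leave this round out of $I$.

Otherwise $\beta\notin B$ throughout. For almost every $X\in\mathcal X$, the map $P_R^\perp X$ is injective on $P_B^\perp(\operatorname{span}(u)+\mathbb R^J)$, because $|J|+1\le n-\dim R$. Hence $\eta\notin R$ on an open set of full measure. There, $\theta=(\beta_J,\eta)$ is the unique solution of
$$X_J^T\eta=0,\qquad X\beta+\eta=y.$$
Differentiating along $\mathcal N$ gives $d\theta=-S_X^{-1}\Lambda_\theta$, where
$$S_X=\begin{pmatrix}0&X_J^T\\X_J&I\end{pmatrix},\qquad \Lambda_\theta\Delta=(\Delta_J^T\eta,\ \Delta\beta),\qquad |\det S_X|=\det(X_J^TX_J).$$
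Up to a null subset, each level set of $\theta$ is a translate of $\ker\Lambda_\theta$.

Let $\mathcal K$ be the orthogonal complement of the range of $\Lambda_\theta$. A pair $(a,s)\in\mathbb R^J\times\mathbb R^n$ lies in $\mathcal K$ exactly when $P_R^\perp(\eta a^T+s\beta^T)P_B^\perp=0$. This means that
$$a\in B+t\beta\quad\text{and}\quad s\in R-t\eta\quad\text{for some }t\in\mathbb R.$$
There are two consequences. First,
$$\dim\mathcal K=\dim R+\dim(B\cap\mathbb R^J)+\mathbf 1\{u\in B+\mathbb R^J\}$$
is constant, so $d\theta$ has constant rank. Second, $\Delta a=0$ and $\Delta_J^Ts=0$ for $\Delta\in\ker\Lambda_\theta$. Thus the restriction of $S_X$ to $\mathcal K$ is constant on each level set.

Write $\operatorname{Jac}$ for the product of the nonzero singular values. Jacobi's identity for complementary minors, applied to $S_X^2$, gives
$$\operatorname{Jac}(d\theta)=\operatorname{Jac}(\Lambda_\theta)\operatorname{Jac}(S_X^{-1}|_{\mathcal K^\perp})=\frac{\operatorname{Jac}(\Lambda_\theta)\operatorname{Jac}(S_X|_{\mathcal K})}{\det(X_J^TX_J)}.$$
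The numerator depends only on $\theta$. The coarea formula [17, 3.2.22] states that, for a smooth map of constant rank, Lebesgue measure is a mixture of the surface measures on its level sets, weighted by $1/\operatorname{Jac}$. Conditioning on $\theta$ therefore contributes the factor $\det(X_J^TX_J)$.

Finally, given $\theta$, the vector $X^T\eta$ is linear in $X$. One more use of Fubini's theorem completes the step. ∎

### A.2 Proof of Theorem 3.1

Let $\rho(\gamma)=\|P_B^\perp\gamma\|^2$. Let $\ell(\gamma,\sigma^2)$ be the density of the transcript when $y=X\gamma+\sigma\varepsilon$, with $X$ and $\varepsilon$ standard Gaussian.

**Lemma A.1.** *For a transcript of at most $k\le n/2$ rounds, $n\ge4$ and $\sigma^2\ge1$,*
$$\log\ell(\gamma,\sigma^2)=c(\mathcal T)-\frac n2\log\big(\sigma^2+\rho(\gamma)\big)-\frac{\|P_R(y-X\gamma)\|^2}{2\sigma^2}+O\big(k\log(n+n\|\gamma\|^2)\big).$$
*Here $c(\mathcal T)$ does not depend on $(\gamma,\sigma^2)$, and the implied constant is absolute.*

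*Proof.* Let $\widetilde X$ be standard Gaussian on $\mathcal N$. By Lemma 2.1 and $y\in R$, the density equals a factor depending only on $\mathcal T$ times
$$\sigma^{-n}e^{-\|P_R(y-X\gamma)\|^2/2\sigma^2}\;E\big[e^{-\|\widetilde X\gamma\|^2/2\sigma^2}D(P_RX+\widetilde X)\big].$$
The claim is immediate if $\rho=\rho(\gamma)=0$. Otherwise put $a=P_B^\perp\gamma/\sqrt\rho$, $g=\widetilde Xa$ and $\chi=\|g\|^2$. Then $\chi$ is chi-square with $n'=n-\dim R$ degrees of freedom, and $\widetilde X-ga^T$ is independent of $g$.

Every minor of $P_RX+\widetilde X$ is affine in $g$. By the Cauchy–Binet formula, $D$ has degree at most $2k$ in $g$. Hence $E[D\mid\chi]=\Pi(\chi)$ for a polynomial $\Pi$ of degree at most $k$ that is nonnegative on $[0,\infty)$. With $t=\sigma^2/(\sigma^2+\rho)$, the expectation above equals $t^{n'/2}E\Pi(t\chi)$.

Write $\Pi(x)=\pi_0\prod_i|x-z_i|$ for $x\ge0$, and put $M=\pi_0\prod_i(1+|z_i|)$. For any $t\in(0,1]$,
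$$E\Pi(t\chi)\le M\,E(1+\chi)^k\le M(4n)^k.$$
The density of $\chi$ is at most $1/2$. So with probability at least $1/2$, we have $\chi\le4n$ and $|\chi-z_i/t|\ge1/(4k)$ for all $i$. On this event,
$$|t\chi-z_i|\ge\max\{t/(4k),\,|z_i|-4n\}\ge t(1+|z_i|)/(36kn).$$
Thus $E\Pi(t\chi)\ge\frac12M(t/(36kn))^k$. Using both bounds at $t$ and at $1$ gives
$$\log E\Pi(t\chi)=\log ED+O(k\log(n/t)).$$
Now $ED$ depends only on $\mathcal T$, $n-n'\le k$, and $1/t\le1+\|\gamma\|^2$. The claim follows. ∎

**Lemma A.2.** *Let $z$ have entries in $\{0,\pm1\}$, with support uniform among the $m$-subsets of a set of size $N$. For fixed $\zeta$ with $\|\zeta\|^2\le2m$,*
$$P(|\langle\zeta,z\rangle|\ge m/8)\le e^m(m/N)^{m/512}.$$

*Proof.* The set $G=\{j:|\zeta_j|>1/16\}$ has at most $512m$ elements, and
$$|\langle\zeta,z\rangle|\le m/16+\sqrt{2m\,|G\cap\operatorname{supp}z|}.$$
The event therefore forces $|G\cap\operatorname{supp}z|\ge m/512$. This has probability at most $2^m(512m/N)^{m/512}$. ∎

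We now prove the theorem with $c_0=1/20000$. By conditioning on its random seed, we may assume that the method is nonrandomized. Write $\beta^*=bs$. For $1\le l\le k$, let $B_l=\operatorname{span}(\beta^0,\dots,\beta^{l-1})$ and
$$U_l=B_l+\operatorname{span}(u^l)+\mathbb R^{J^l}.$$
Both spaces are determined by the transcript $\mathcal T_l$ of the first $l$ rounds. Moreover,
$$B_1=\{0\},\qquad B_{l+1}\subset U_l,\qquad \dim U_l\le\min(n/2,p/4)+k.$$
Both conclusions of the theorem follow from $\operatorname{dist}^2(s,U_k)\ge\sqrt K$. In all uses below, the error term of Lemma A.1 is $O(K^{1/2}+K^{1/4}\log n)$. The hypothesis on $n$ implies one of two cases.

**Case 1: $n\le10^{-4}K\log(p/K)$.** Let $P$ be the true law of $(s,\mathcal T_l)$. Under $Q$, draw $s$ in the same way but generate the data with coefficient $0$ and noise variance $\sigma^2=1+b^2K$. Consider the event
$$\operatorname{dist}^2(s,B_l)\ge K/2>\operatorname{dist}^2(s,U_l),\qquad \|y\|^2\le2n\sigma^2.$$
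On it, Lemma A.1 gives $\log(dP/dQ)\le\frac n2\log2+n+o(n)\le2n$. Also $\|P_{U_l}s\|^2>K/2$. So some point $x$ of a $1/2$-net of the unit sphere of $U_l$ satisfies $|\langle\sqrt Kx,s\rangle|\ge K/8$.

Under $Q$, the vector $s$ is independent of $U_l$. By Lemma A.2, the event has $P$-probability at most
$$e^{2n}5^ne^K(K/p)^{K/512}\le e^{-n}.$$
Since $\operatorname{dist}^2(s,B_1)=K$, we obtain $\operatorname{dist}^2(s,U_k)\ge K/2$ except with probability $ke^{-n}+e^{-n/8}$.

**Case 2: $n\le10^{-4}K\log^{(k)}K$.** Put
$$a_1=10^4n/K,\qquad a_{l+1}=e^{a_l},\qquad \rho_l=10^4n/a_l.$$
Then $\rho_1=K$, and $2\cdot10^4\le a_l\le\log K$ for $l\le k$. Fix $l\le k$ and set $m=\lceil Ke^{-a_l/3}\rceil\ge K^{2/3}$. We bound the probability of
$$\mathcal B=\big\{\operatorname{dist}^2(s,B_l)\ge\rho_l,\ \ \operatorname{dist}^2(s,U_l)<m/64,\ \ \|X\|^2\le5(n+p)\big\}.$$

Given $s$, draw $z$ uniformly from the $m$-sparse sign vectors supported outside $A^*$, independently of the data. Let $P$ be the law of $(s,z,\mathcal T_l)$. Under $Q$, keep the law of $(s,z)$, but generate the data with coefficient $b(s+z)$ and noise variance $1+b^2m$.

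Condition under $P$ on $(s,X,y)\in\mathcal B$. Then $Ezz^T\preceq\frac m{p-K}I$, so for large $K$,
$$E\|P_{U_l}z\|^2\le3m/8,\qquad E\|P_RXz\|^2\le7mk(1+n/p).$$
By Markov's inequality and the symmetry $z\mapsto-z$, the following hold together with probability at least $1/8$:
$$\|P_{U_l}^\perp z\|^2\ge m/4,\qquad\|P_RXz\|^2\le28mk(1+n/p),\qquad\langle P_{B_l}^\perp s,z\rangle\le0.\tag{2}$$

We draw two conclusions from $\mathcal B$ and (2). First, $\rho(s+z)\le\rho(s)+m$, and the Cauchy–Schwarz inequality gives
$$\frac{\|P_R(\varepsilon-bXz)\|^2}{1+b^2m}\le\|P_R\varepsilon\|^2+\frac{\|P_RXz\|^2}m.$$
Since $n\le K\log K$, Lemma A.1 yields
$$\log\frac{dP}{dQ}\le\frac n2\log\Big(1+\frac{2m}{\rho_l}\Big)+O(\sqrt K)\le m\,(10^{-4}a_l+1).\tag{3}$$
Second, $\|P_{U_l}^\perp s\|\le\sqrt m/8$. So the vector $\zeta=P_{U_l}^\perp(s+z)$ satisfies
$$\|\zeta\|^2\le2m,\qquad\langle\zeta,z\rangle\ge m/4-m/8=m/8.\tag{4}$$

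Under $Q$, condition on $s+z$ and $\mathcal T_l$. Then $\zeta$ is fixed, and $\operatorname{supp}z$ is uniform among the $m$-subsets of $\operatorname{supp}(s+z)$. Lemma A.2 and $\log(K/m)\ge a_l/3-1$ give
$$\tfrac18P(\mathcal B)\le P\big(\text{(3) and (4)}\big)\le\exp\{m(10^{-4}a_l+3-a_l/1536)\}\le e^{-m}.$$

Finally, $m/64\ge Ka_1e^{-a_l}=\rho_{l+1}$. Induction on $l$ shows that $\operatorname{dist}^2(s,U_k)\ge K^{2/3}/64\ge\sqrt K$, except with probability $8k\exp(-K^{2/3})+2e^{-n/2}$.

In both cases the failure probability is below $1/K$ for large $K$. ∎

### A.3 Proof of Theorem 3.2

Generic constants $C,c$ depend only on $r$. We choose $C_1$ large, then $C_2$, then $\delta\le1/30$ small, and finally $C_0$ large. Throughout, $G$ ranges over the nonempty subsets of $[p]$ of size at most $K$. Put
$$\omega(m)=\sqrt{m\log(ep/m)/n},$$
which is increasing on $[1,p]$.

Embed $\mathbb R^p$ in $\mathbb R^{p+1}$, and define
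$$Z=[X,\varepsilon]/\sqrt n,\qquad W=Z^TZ,\qquad w_o=(\beta^*-\beta^o,1),\qquad f=Ww_o.$$
The oracle normal equations say that $f_{A^*}=0$. With $J^0=\emptyset$ and $J^l=A^{l-1}$, let
$$w_l=\beta^o-\beta^l,\quad h_l=(W-I)w_l,\quad M_l=A^*\setminus J^l,\quad F_l=J^l\setminus A^*,\quad\kappa_l=b\sqrt{m_l}.$$
Then $|M_l|=m_l$, and $|F_l|=m_l$ for $l\ge1$. Since $d^l$ vanishes on $J^l$,
$$\beta^l+d^l=(\beta^o+f+h_l)_{[p]},\qquad w_l=\beta^o_{M_l}-(f+h_l)_{J^l}.\tag{5}$$

We repeatedly use one union bound. Suppose a random vector $\zeta$ satisfies
$$P\big(|\langle x,\zeta\rangle|>C\sqrt{t/n}\big)\le Ce^{-t},\qquad1\le t\le cn,\tag{6}$$
for each $K$-sparse unit vector $x$. Take a net in each $\mathbb R^G$, and let $t$ be a large multiple of $|G|\log(ep/|G|)$. This is permitted when $C_0$ is large. For any prescribed constant $a$, we obtain $\|\zeta_G\|\le C_a\,\omega(|G|)$ for all $G$, except with probability $p^{-a}$.

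**Lemma A.3.** *There is an event $\mathcal E$ of probability at least $1-p^{-3}$ on which*
$$\|W_{NN}-I\|\le\delta\quad\text{for all }N\subset[p+1]\text{ with }|N|\le3K,\tag{7}$$
$$\|(w_o)_G\|+\|f_G\|\le C\omega(|G|)\le\tfrac b{10}\sqrt{|G|},\tag{8}$$
$$\|(h_0)_G\|\le\tfrac b{10}\sqrt{|G|}+C\kappa_0\,\omega(|G|).\tag{9}$$

*Proof.* Inequality (7) follows from the singular value bound and a union bound.

Condition on a design $X$ that satisfies (7) for $N\subset[p]$. For a unit $x\in\mathbb R^G$, both $\langle x,w_o\rangle$ and $\langle x,f\rangle$ are centered Gaussian with variance at most $2/n$. This gives the first inequality in (8). The second follows from $\omega(m)\le\sqrt m\,\omega(1)$ and the assumption on $b$.

Put $\bar\beta=(\beta^*,1)$. By Bernstein's inequality, $(W-I)\bar\beta/\|\bar\beta\|$ satisfies (6). Since $h_0=(W-I)\bar\beta-f+w_o$ and $\|\bar\beta\|\le r\kappa_0+1$, inequality (9) follows. ∎

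On $\mathcal E$ we have $0.9b\le|\beta_j^o|\le(r+1)b$ for $j\in A^*$, and $|f_j|\le0.1b$ for $j\le p$. Also $\|w_o\|\le2$. If $m_l=0$, then $w_l=0$, and (5) gives $A^l=A^*$. In general, (5) and (7) give
$$0.9\kappa_l\le\|w_l\|\le C\kappa_l,\qquad\|(w_l)_G\|\le Cb\sqrt{|G|}+\|(h_l)_G\|.\tag{10}$$

Let $V_l=\operatorname{span}(w_o,w_0,\dots,w_{l-1})$. We will prove by induction that
$$\|(h_l)_G\|\le\tfrac b{10}\sqrt{|G|}+C_1\kappa_l\,\omega(|G|)\ \text{ for all }G,\qquad\text{and}\quad\|P_{V_l}w_l\|\le\kappa_l/4\ \text{ if }l\ge1.\tag{P$_l$}$$
Property (P$_0$) follows from (9). Put $c_1=1/(25C_1^2)$ and $x_l=c_1n/m_l$.

**Lemma A.4.** *Let $l\ge1$. Suppose that $\mathcal E$ and (P$_0$), …, (P$_{l-1}$) hold and that $m_{l-1}\ge1$. Then $m_l\le Ke^{-x_{l-1}}$. If also $m_l\ge1$, then*
$$x_l\ge x_0e^{x_{l-1}},\qquad m_l\le\delta^{4l}m_{l-1},\qquad\omega(m_l)\le\delta^l,\qquad6l^2\le\log K.\tag{11}$$

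*Proof.* We argue by induction and may assume $m=m_l\ge1$. Pair each $i\in M_l$ with a distinct $j\in F_l$. The algorithm preferred $j$ to $i$, so (5) gives $|h_{l-1,i}|+|h_{l-1,j}|\ge0.8b$. By (P$_{l-1}$),
$$0.8b\sqrt m\le0.2b\sqrt m+2C_1\kappa_{l-1}\omega(m).$$
Hence $\log(ep/m)\ge2x_{l-1}$. For large $C_0$ we have $x_{l-1}\ge x_0\ge\log(ep/K)$. Therefore $m\le Ke^{-x_{l-1}}$, which is the first inequality in (11).

It follows inductively that $x_{l-1}\ge lx_0$. For large $C_0$,
$$m_l/m_{l-1}=x_{l-1}/x_l\le e^{-x_{l-1}/2}\le\delta^{4l}.$$
Next,
$$\omega(m)^2\le\omega(K)^2\frac mK\Big(1+\log\frac Km\Big)\le\sqrt{m/K}\le\delta^{2l}.$$
The last claim follows from $1\le m_l\le\delta^{2l(l+1)}K$. ∎

For $l\ge1$, let $\mathcal E_l$ be the event that $\mathcal E$ and (P$_0$), …, (P$_{l-1}$) hold and $m_l\ge1$. Abbreviate $V=V_l$, $J=J^l$ and $w=w_l$. Define
$$R=ZV,\qquad\widetilde Z=P_R^\perp Z,\qquad E_1=\{x_J:x\in V+WV\},\qquad E_2=\mathbb R^J\cap(V+WV)^\perp.$$
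Then $\mathbb R^J=E_1\oplus E_2$ orthogonally. Put
$$\mu=1-\frac{\dim R+\dim E_2}n,\qquad\xi=\widetilde Z^T\widetilde Zw-\mu P_V^\perp w.$$
On $\mathcal E_l$ we have $1-\delta\le\mu\le1$. Moreover, $V$ and $\mathbb R^J$ lie in $\mathbb R^N$, where
$$N=A^*\cup\{p+1\}\cup F_1\cup\dots\cup F_l$$
has size at most $3K$ by (11).

The next lemma shows that $\xi$ is spread over the coordinates like Gaussian noise.

**Lemma A.5.** *Outside an event of probability at most $p^{-3}$, the event $\mathcal E_l$ implies*
$$\|\xi_G\|\le C\|w\|\,\omega(|G|)\ \text{ for all }G,\qquad\|P_{E_1}\xi\|\le C\|w\|\,\omega(1).\tag{12}$$

*Proof.* We may assume $6l^2\le\log K$.

*Step 1: conditioning.* Insert the extra query $(0,A^*)$ after round $0$, and condition on the transcript before the fit on $J$. This fixes $V$, $R$, $WV$, $f$, $J$ and $N$. Here $R$ is the span of the residuals, as in Section 2.

Given $y$, the matrix $Z$ is an affine function of $X$, since $\varepsilon=y-X\beta^*$. This function maps $P_RX+\mathcal N$ bijectively onto
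$$P_RZ+\{\Delta:\Delta P_V=0,\ P_R\Delta=0\}.$$
Let $Q$ be the law on this space under which $\widetilde Z:V^\perp\to R^\perp$ has independent $N(0,1/n)$ entries. By Lemma 2.1, the true conditional law has density $D/E_QD$ with respect to $Q$. After rescaling, $D$ is a product of at most $l$ determinants $\det(Z_A^TZ_A)$, with $A\subset N$ and $|A|=K$.

By (7), we need only consider transcripts for which $|N|\le3K$ and
$$\|P_RZx\|\ge0.9\|P_Vx\|-1.1\|P_V^\perp x\|\qquad(x\in\mathbb R^N).\tag{13}$$

*Step 2: the determinant factor.* With $Q$-probability at least $3/4$, we have $\|\widetilde Zx\|\ge0.9\|x\|$ on $\mathbb R^N\cap V^\perp$. Together with (13), this gives $\|Zx\|\ge\|x\|/4$ on $\mathbb R^N$.

Let $\varphi$ be obtained from $\log D$ by replacing each singular value $\varsigma$ of each $Z_A$ by $\max(\varsigma,1/4)$. Then $D\le e^\varphi$, with equality on the event just described. The function $\varphi$ is $8l\sqrt K$-Lipschitz in the Frobenius norm of $Z$. Since $n\ge64K$, Gaussian concentration gives
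$$E_QD^2\le e^{2E_Q\varphi+2l^2},\qquad E_QD\ge\tfrac12e^{E_Q\varphi-2l}.$$
Thus $E_QD^2/(E_QD)^2\le4e^{6l^2}\le p$. By the Cauchy–Schwarz inequality, it suffices to prove (12) except with $Q$-probability $p^{-7}$.

*Step 3: the fit under $Q$.* Let $E_0=P_V^\perp(\operatorname{span}(\beta^o_{M_l})+E_1)$. This space is orthogonal to $E_2$ and has dimension at most $2l+3$. We have $P_V^\perp w=a+P_{E_2}w$ for some $a\in E_0$ with $\|a\|\le\|w\|$.

Let $\widetilde Z_2=\widetilde ZP_{E_2}$, with pseudoinverse $\widetilde Z_2^+$. Project the normal equation $(Ww+f)_J=0$ onto $E_2$. Since $Z^TP_RZw+f\in WV$, this gives $P_{E_2}w=-\widetilde Z_2^+\widetilde Za$. Hence $\xi=\Psi a$, where
$$\Psi=(\widetilde Z^T\widetilde Z-\mu I)(I-\widetilde Z_2^+\widetilde Z).$$
The vector $a$ is random, so we bound $\Psi$ uniformly on $E_0$.

Fix a nonrandom unit vector $a\in E_0$, and let $g=\widetilde Za$. Let $\widetilde Z_3$ be $\widetilde Z$ composed with the projection onto $(V+E_2+\operatorname{span}(a))^\perp$. Then $g$, $\widetilde Z_2$ and $\widetilde Z_3$ are independent. With $g'=g-\widetilde Z_2\widetilde Z_2^+g$,
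$$\Psi a=(\|g'\|^2-\mu)\,a+\widetilde Z_3^Tg'+\mu\widetilde Z_2^+g.$$
Here $n\|g'\|^2$ is chi-square with $\mu n$ degrees of freedom. For a fixed unit $x$, the inner products of $x$ with the last two terms are each conditionally centered Gaussian. Their variances are at most $\|g'\|^2/n$ and $\|\widetilde Z_2^+\|^2/n$. Both are at most $4/n$, except with probability $Ce^{-cn}$.

So $\Psi a$ satisfies (6) for every unit $x$. Since $\dim E_0$ and $\dim E_1$ are $O(\log p)$, their unit spheres have nets of size $p^{O(1)}$. The union bound following (6), taken also over these nets, gives
$$\|(\Psi a)_G\|\le C\|a\|\,\omega(|G|),\qquad\|P_{E_1}\Psi a\|\le C\|a\|\,\omega(1)$$
for all $a\in E_0$ and all $G$, except with probability $p^{-7}$. ∎

It remains to show that the earlier rounds have little effect on the new fit.

**Lemma A.6.** *If $\mathcal E_l$ and (12) hold, then (P$_l$) holds.*

*Proof.* *Step 1: vectors in $V$ are spread out.* Consider the list
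$$w_0/\kappa_0,\quad w_o,\quad w_1/\kappa_1,\quad\dots,\quad w_{l-1}/\kappa_{l-1}.$$
Each member has norm at most $C$ and distance at least $1/2$ from the span of its predecessors. For $w_o$ this follows from its last coordinate. For the others it follows from (10) and (P$_i$).

Removing the members one at a time from the end shows that the coefficients of any $x\in V$ in this basis have absolute sum at most $C^l\|x\|$. Apply (8), (10) and (P$_i$) to each member, using $Ww_i=w_i+h_i$. We obtain a constant $C_2\ge1$, depending only on $r$ and $C_1$, such that
$$\|x_G\|+\|(Wx)_G\|\le C_2^l\,\|x\|\Big(\sqrt{|G|/m_{l-1}}+\omega(|G|)\Big)\qquad(x\in V).\tag{14}$$

*Step 2: the new error is nearly orthogonal to $V$.* Define $v\in V$ by $Zv=P_RZw$, and put $v'=P_Vw$. The definition of $\xi$ gives
$$Ww=Wv+\mu(w-v')+\xi.\tag{15}$$
Write $w=u+e+P_{E_2}w$, where
$$u=\beta^o_{M_l}-\mu^{-1}f_J,\qquad e=P_{E_1}w+\mu^{-1}f_J\in E_1.$$
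The vector $u$ is supported on $M_l\cup F_l$, and $\|u\|\le C\kappa_l$. Apply (14) with $G=M_l$ and $G=F_l$, and use (10), (11) and (12). This gives
$$\|P_Vu\|+\|P_VWu\|+\|P_{E_1}\xi\|\le\alpha,\qquad\text{where }\alpha=C(C_2\delta)^l\kappa_l.$$

Because $E_2\perp V+WV$ and $P_VW(w-v)=0$,
$$v'=P_V(u+e),\qquad v-v'=P_V(W-I)(u+e-v).$$
Projecting the normal equation onto $E_1$ and using (15) gives
$$\mu e=-P_{E_1}\big[(W-I)v+(v-v')+(1-\mu)v'+\xi\big].$$
Let $\Sigma=\|e\|+\|v\|+\|v'\|$. By (7), these identities imply in turn
$$\|v-v'\|\le\alpha+\delta\Sigma,\quad\|e\|\le4(\alpha+\delta\Sigma),\quad\|v'\|\le5(\alpha+\delta\Sigma),\quad\|v\|\le6(\alpha+\delta\Sigma).$$
Since $\delta\le1/30$, we get $\Sigma\le30\alpha$. In particular $\|P_Vw\|\le\kappa_l/4$ for small $\delta$.

*Step 3: the bound on $h_l$.* By (15),
$$h_l=Wv-\mu v'-(1-\mu)w+\xi.$$
Bound the first two terms by (14), the third by (10), and the last by (12). If $C_2^2\delta\le1$, then using $\kappa_l\le b\sqrt{m_{l-1}}$ we obtain
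$$(1-\delta)\|(h_l)_G\|\le CC_2^2\delta\,b\sqrt{|G|}+C\kappa_l\,\omega(|G|).$$
The constant $C$ does not depend on $C_1$. Taking $C_1\ge2C$ and then $\delta$ small proves (P$_l$). ∎

By Lemmas A.3–A.6, with probability at least $1-(1+\log K)p^{-3}\ge1-1/p$, the event $\mathcal E$ holds and (P$_l$) holds whenever $m_l\ge1$. Lemma A.4 then gives part (i).

For part (ii), suppose $m_k\ge1$. For large $C_0$ we have $x_0=c_1n/K>\log^{(k)}K$. By (11), $x_l\ge e^{x_{l-1}}$, so $x_{k-1}>\log K$. Then $m_k\le Ke^{-x_{k-1}}<1$, a contradiction. Hence $m_k=0$, which gives $A^{k-1}=A^k=A^*$ and $\beta^k=\beta^o$. ∎

### A.4 Proof of Theorem 4.1

Index $A^*$ by the vertices of a complete $q$-ary tree with levels $S_0,\dots,S_H$, where $S_0$ consists of the leaves. For each non-leaf vertex $i$, introduce a null variable $i'$. Let $S_l'$ be the set of these variables for $i\in S_l$.

Choose orthonormal vectors $e_1,\dots,e_p\in\mathbb R^n$. Let $\bar e_i$ be the average of $e_j$ over the children $j$ of $i$, with $\bar e_i=0$ for a leaf. Define the columns of $X/\sqrt n$ to be
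$$e_i-\bar e_i\ \text{ for }i\in A^*,\qquad e_{i'}+\tfrac12\bar e_i\ \text{ for }i',\qquad e_j\ \text{ for all other }j.$$
The nonzero vectors $\bar e_i$ are orthogonal with norm $q^{-1/2}$. So $X/\sqrt n$ is within $\sqrt{5/(4q)}$ of an isometry in operator norm, which proves (i).

For (ii), first take $\varepsilon=0$ and $b=1$, and put $t=1-1/q$. The vector $y/\sqrt n$ has coordinate $1$ on the root and $t$ on every other tree vertex. We claim that
$$A^l=S_0\cup\dots\cup S_l\cup S'_{l+1}\cup\dots\cup S'_H\qquad(0\le l\le H).\tag{16}$$
Each of these sets has size $K$. The vector $d^0$ equals $t$ on $S_0$ and $t/2$ on the primed variables. Its other entries are at most $1/q$ in magnitude. So (16) holds for $l=0$.

Suppose (16) holds for some $l<H$. The columns in $S_0\cup\dots\cup S_l$ span the corresponding vectors $e_i$, and the primed columns are mutually orthogonal. The least squares coefficients are therefore as follows:

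- on $S_l$ they equal $t$, and on lower levels they satisfy $\beta_i=t+\beta_{\mathrm{parent}(i)}/q\in[t,1]$;
- on $S'_{l+1}$ they vanish;
- on $S'_{l+2},\dots,S'_H$ they equal $\phi=\dfrac{t/2}{1+1/(4q)}\in[0.45,0.5]$.

The residual, divided by $\sqrt n$, has coordinate $0$ on $S_0,\dots,S_l$ and $1$ on the root. On the remaining tree vertices its coordinate is $t-\phi/(2q)\in[0.9,1]$. Hence $d^{l+1}\ge0.9$ on $S_{l+1}$, and $|d^{l+1}|\le0.1$ elsewhere.

Thus $|\beta^{l+1}+\tau d^{l+1}|$ is at least $0.45\tau$ on the set claimed for $A^{l+1}$, and at most $0.1\tau$ off it. This proves (16).

Only finitely many strict inequalities were used. For fixed active sets, the iterates are linear in $y$. So (16) also holds with noise, with probability tending to one as $b\to\infty$. ∎
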